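# CONJUGATE DUALITY AND THE NUMBER OF RESOURCES NEEDED TO REALIZE A CONVEX PARETO FRONTIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every compact convex normal subset of $R^k_+$ with nonempty interior is exactly the attainable set of a problem in which $k$ concave increasing continuous homogeneous criteria share finitely many resources. The worst-case number of resources lies between $3^{\lfloor k/3\rfloor}$ and $6^k$, whereas quadratically many are known to suffice for arbitrary concave criteria. Suppose that each criterion varies by a factor at most $\kappa$ on the Pareto frontier and that an error factor $\alpha\ge1$ is allowed. For fixed finite $\kappa$ and $\alpha$, the worst-case number then has exact order $k^{\lceil\kappa/\alpha\rceil}$. We also determine its logarithm, up to absolute constant factors, for all $1\le\kappa\le\infty$ and $1\le\alpha\le k/2$. The proofs use conjugate duality to turn the question into a sampling problem.

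*2020 Mathematics Subject Classification:* 90C29, 49N15, 91B32, 52A27.

*Keywords:* Conjugate duality, Pareto frontier, resource allocation, constant returns to scale.

## 1. Introduction

The conjugate of a production function $f:R^m_+\to R_+$, in the sense of Thach [14], is

$$f^*(p)=\frac{1}{\sup\{f(y):\ p^Ty\le1,\ y\ge0\}},\qquad p\in R^m_+.$$

Thach and Thang used it to construct a symmetric duality for vector-maximization problems with polyhedral criteria [15] and to study resource allocation constraints [16]. Thang and Truong [17] extended the duality to all concave increasing continuous homogeneous criteria, each acting on its own block of variables. With $m$ linear resource constraints, their problem can be written as

$$f_i(x^i)\to\max,\quad i=1,\dots,k,\qquad \text{s.t. } x^1+\dots+x^k\le\mathbf 1,\quad x^i\in R^m_+, \tag{1.1}$$

where $\mathbf 1=(1,\dots,1)$. The dual problem is to maximize $f_1^*,\dots,f_k^*$ over the simplex of resource prices.

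Two questions determine the scope of this model. Which Pareto frontiers can (1.1) have? How many resources, and hence how many dual variables, does a given frontier require?

For arbitrary concave criteria these questions are classical. Billera and Bixby [2] proved that every set $C-R^k_+$, with $C$ nonempty, compact and convex, is attainable with at most $k(k-1)$ commodities. Kalai and Smorodinsky [8] found sets that require $k$ commodities when $k\ge3$, and Billera and Weber [3] studied dense families of low complexity. In that setting no lower bound is prescribed for the utility of the empty bundle, so the usual homogenization of the utilities realizes only a translate of the frontier. One can instead use Leontief criteria, with one resource for each inequality of an approximating polytope; see [1], [4] for approximations whose size depends only on the dimension and the error. For a curved frontier, however, the number of resources then tends to infinity as the error tends to zero. We know of no earlier finite bound for exact realization by homogeneous criteria in general dimension.

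We prove that every compact convex normal set with nonempty interior is realized exactly. Thus any problem with $k$ nonnegative continuous concave criteria, none identically zero, on a compact convex set has the same efficient outcomes as a problem (1.1).

Let $R(k,\alpha,\kappa)$ be the worst-case number of resources needed for realization within a factor $\alpha$, when each criterion varies by a factor at most $\kappa$ on the frontier. Our main result, Theorem 3.7, gives

$$3^{\lfloor k/3\rfloor}\le R(k,1,\infty)\le 6^k,$$

$$R(k,\alpha,\kappa)=\Theta\big(k^{\lceil\kappa/\alpha\rceil}\big)\quad\text{for fixed }\alpha,\kappa\in[1,\infty),$$

and, with absolute constants for $1\le\alpha\le k/2$ and $1\le\kappa\le\infty$,

$$\ln R(k,\alpha,\kappa)=\Theta\Big(\ln\frac k\alpha+\frac\kappa\alpha\ln\Big(1+\frac{k}{\alpha\kappa}\Big)\Big).$$

The last term is read as $k/\alpha^2$ when $\kappa=\infty$. So constant returns to scale exclude no such frontier, but they raise the worst-case number of resources from polynomial to exponential. For unrestricted frontiers, polynomially many resources suffice precisely when the error factor is at least of order $\sqrt{k/\ln k}$.

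Section 2 derives from conjugate duality a factorization criterion for realizability. It is analogous to Yannakakis' theorem on extended formulations [18] and to the interpretation of that theorem by randomized protocols [7]. Section 3 proves the upper and lower bounds. Section 4 applies them to the Billera–Bixby problem with utilities bounded below and to nested CES frontiers.

## 2. Conjugate Duality for Resource Allocation

### 2.1. Attainable Sets and Their Conjugates

Write $[k]=\{1,\dots,k\}$, let $\mathbf 1_S$ be the indicator vector of $S$, and put $\Delta_m=\{p\in R^m_+:\mathbf 1^Tp=1\}$. Inequalities, minima and integer parts of vectors are taken coordinatewise.

A set $Y\subset R^k_+$ is normal if $0\le t'\le t\in Y$ implies $t'\in Y$. We call $Y$ a *normal body* if it is also compact and convex and has nonempty interior. Its lower conjugate

$$Y^\circ=\{\lambda\ge0:\ \lambda^Tt\le1\ \ \forall t\in Y\}$$

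is again a normal body, and $Y^{\circ\circ}=Y$ (see [17, Lemma 2.5]).

Let $\mathcal F_m$ be the class of concave, increasing (in the weak sense), continuous functions $f:R^m_+\to R_+$ that are homogeneous of degree one and not identically zero. To verify continuity it is enough to verify upper semicontinuity. Indeed, if $y_n\to y$ and $0<\varepsilon<1$, then eventually $y_n\ge(1-\varepsilon)y$, so $f(y_n)\ge(1-\varepsilon)f(y)$. By homogeneity, for $f\in\mathcal F_m$ and $c\ge0$,

$$c\le f^*(p)\iff cf(y)\le p^Ty\quad\forall y\ge0. \tag{2.1}$$

Denote the feasible set of (1.1) by $X_m$. For $f=(f_1,\dots,f_k)\in\mathcal F_m^k$, the *attainable set*

$$Y(f)=\{t\in R^k_+:\ \exists x\in X_m,\ t_i\le f_i(x^i)\ \ \forall i\}$$

is a normal body. Its lower conjugate is the attainable set of the dual problem, as the following form of the duality of [15], [17] shows.

**Proposition 2.1.** *We have*
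$$Y(f)^\circ=\{\lambda\ge0:\ \exists p\in\Delta_m,\ \lambda_i\le f_i^*(p)\ \ \forall i\}.$$

*Proof.* If $\lambda_i\le f_i^*(p)$ for all $i$, then (2.1) gives $\sum_i\lambda_if_i(x^i)\le p^T\sum_ix^i\le1$ on $X_m$.

Conversely, let $\lambda\in Y(f)^\circ$. The maximum of $\sum_i\lambda_if_i(x^i)$ on $X_m$ is at most $1$, and Slater's condition holds. By the Lagrange multiplier theorem [12, Theorem 28.2], there is $p\ge0$ such that

$$\sum_{i=1}^k\big(\lambda_if_i(x^i)-p^Tx^i\big)+p^T\mathbf 1\le1\qquad\forall x^1,\dots,x^k\ge0.$$

Taking $x=0$ gives $p^T\mathbf 1\le1$. Scaling one block $x^i$ while the others are zero gives $\lambda_if_i(x^i)\le p^Tx^i$. Increase $p$ to a point of $\Delta_m$ and apply (2.1). □

**Remark 2.2.** Consider criteria $f_i\in\mathcal F_{n_i}$ under $m$ constraints $\sum_iA_ix^i\le\mathbf 1$, where the matrices $A_i$ are nonnegative and have no zero column. The functions $y\mapsto\max\{f_i(x):A_ix\le y,\ x\ge0\}$ belong to $\mathcal F_m$ and give a problem (1.1) with the same attainable set. Our lower bounds therefore apply to the number of such constraints, whatever the number of variables.

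For a normal body $Y$ and $\alpha\ge1$, define

$$r_\alpha(Y)=\inf\{m\ge1:\ \exists f\in\mathcal F_m^k,\ \ \alpha^{-1}Y\subset Y(f)\subset Y\}.$$

For $1\le\kappa<\infty$, we say that $Y$ has *spread at most $\kappa$* if $t\le\kappa t'$ for all Pareto efficient points $t,t'$ of $Y$. Spread at most $\infty$ is no restriction. Let $R(k,\alpha,\kappa)$ be the supremum of $r_\alpha(Y)$ over normal bodies in $R^k_+$ of spread at most $\kappa$. It is nonincreasing in $\alpha$ and nondecreasing in $\kappa$.

By compactness, every point of $Y$ lies below an efficient point. If $\kappa<\infty$, the coordinatewise infimum $\nu$ of the efficient points therefore satisfies

$$\nu>0,\qquad \nu\in Y,\qquad \nu\le t\le\kappa\nu\ \text{ for every efficient }t. \tag{2.2}$$

### 2.2. A Factorization Criterion

The next theorem removes the unknown criteria from the problem.

**Theorem 2.3.** *Let $Y$ be a normal body. Then $r_\alpha(Y)\le m$ if and only if there are maps $p:Y^\circ\to\Delta_m$ and $x:Y\to X_m$ such that*

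$$p(\lambda)^Tx^i(t)\ge\frac{\lambda_it_i}{\alpha}\qquad\forall\lambda\in Y^\circ,\ t\in Y,\ i\in[k]. \tag{2.3}$$

*No regularity of these maps is required.*

*Proof.* Suppose that $r_\alpha(Y)\le m$. Adding unused resources if necessary, choose $f\in\mathcal F_m^k$ with $\alpha^{-1}Y\subset Y(f)\subset Y$. Since $Y^\circ\subset Y(f)^\circ$, Proposition 2.1 provides $p(\lambda)$ with $f_i^*(p(\lambda))\ge\lambda_i$ for all $i$. Choose $x(t)$ with $f_i(x^i(t))\ge t_i/\alpha$ for all $i$. Then (2.1) gives (2.3).

Conversely, given the maps, define

$$f_i(y)=\inf\{p(\lambda)^Ty/\lambda_i:\ \lambda\in Y^\circ,\ \lambda_i>0\}.$$

This is an infimum of a nonempty family of nonnegative linear functions. It is therefore finite, nonnegative, concave, increasing, homogeneous and upper semicontinuous. By (2.3), $f_i(x^i(t))\ge t_i/\alpha$. Hence $f_i\in\mathcal F_m$ and $\alpha^{-1}Y\subset Y(f)$. For every $y\in X_m$ and $\lambda\in Y^\circ$,

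$$\sum_i\lambda_if_i(y^i)\le p(\lambda)^T\sum_iy^i\le1.$$

Thus $Y(f)\subset Y^{\circ\circ}=Y$. □

We shall describe such pairs of maps as *schemes*. A sender who knows $\lambda$ draws a message $a\in[m]$ with probabilities $p_a(\lambda)$. A receiver who knows $t$ and $a$ names the index $i$ with probability $x^i_a(t)$, and may abstain. Both know $Y$. Condition (2.3) says that $i$ is named with probability at least $\lambda_it_i/\alpha$. The number of possible messages is the number of resources.

**Example 2.4.** Let $G$ be a graph on $[k]$ and put

$$Y_G=\{t\ge0:\ \mathbf 1_Q^Tt\le1\text{ for every clique }Q\}.$$

Then $r_1(Y_G)$ equals the number of maximal cliques of $G$.

For the upper bound, take one resource for each maximal clique and set $f_i(y)=\min_{Q\ni i}y_Q$. For the lower bound, let $Q\ne Q'$ be maximal cliques. There are distinct nonadjacent vertices $i\in Q$ and $j\in Q'$, so $t=\mathbf 1_{\{i,j\}}\in Y_G$. By (2.3), the allocation $x(t)$ gives every resource in the support of $p(\mathbf 1_Q)$ entirely to $i$, and every resource in the support of $p(\mathbf 1_{Q'})$ entirely to $j$. These nonempty supports are therefore pairwise disjoint.

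A positive rescaling of the coordinates changes neither $r_\alpha$ nor the spread. We use the following standard normalization (cf. [6]).

**Lemma 2.5.** *After a positive rescaling of the coordinates of a normal body $Y$,*

$$\mathbf 1^Tt\le1\quad\forall t\in Y,\qquad \mathbf 1^T\lambda\le k\quad\forall\lambda\in Y^\circ. \tag{2.4}$$

*Proof.* The product $\prod_i\lambda_i$ attains its maximum on $Y^\circ$ at a positive point. Rescale so that this point is $\mathbf 1$. The first inequality says that $\mathbf 1\in Y^\circ$. The second is the first-order optimality condition at $\mathbf 1$. □

## 3. The Number of Resources

### 3.1. Exact Realization

**Theorem 3.1.** *Every normal body $Y\subset R^k_+$ satisfies $r_1(Y)\le6^k$.*

*Proof.* Assume (2.4). The messages are the pairs $(z,b)$, where $z$ is a nonnegative integer vector, $b\in\{0,1\}^k$ and $\mathbf 1^T(z+b)\le k$. Their number is at most

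$$\sum_{z\in\mathbb Z^k_+}\ \sum_{b\in\{0,1\}^k}2^{\,k-\mathbf 1^Tz-\mathbf 1^Tb}=2^k\cdot2^k\cdot(3/2)^k=6^k.$$

The sender takes $z=\lfloor\lambda\rfloor$. The vector $\lambda-z$ belongs to the polytope

$$\{b\in[0,1]^k:\ \mathbf 1^Tb\le k-\mathbf 1^Tz\},$$

whose vertices are $0$–$1$ vectors because $k-\mathbf 1^Tz$ is an integer. The sender draws a vertex $b$ with mean $\lambda-z$ and transmits $(z,b)$.

By (2.4), $b^Tt\le1$. The receiver can therefore name $i$ with probability

$$b_it_i+(1-b^Tt)\frac{z_it_i}{z^Tt},$$

where the second term is omitted if $z^Tt=0$. These numbers are nonnegative and have sum at most $1$.

If $z^Tt=0$, then $z_it_i=0$, and $i$ is named with probability $(\lambda_i-z_i)t_i=\lambda_it_i$. Otherwise, since $z$ is not random and $\lambda^Tt\le1$, this probability is

$$(\lambda_i-z_i)t_i+(1-\lambda^Tt+z^Tt)\frac{z_it_i}{z^Tt}=\lambda_it_i+(1-\lambda^Tt)\frac{z_it_i}{z^Tt}\ge\lambda_it_i.$$

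Now apply Theorem 2.3. □

For bounded spread we use rejection sampling, arranged so that stopping after a fixed number of rounds causes no loss. The case $\alpha=1$ is again an exact realization.

**Theorem 3.2.** *Let $Y\subset R^k_+$ be a normal body of spread at most $\kappa<\infty$, let $\alpha\ge1$, and put $N=\lceil\kappa/\alpha\rceil$. Then*

$$r_\alpha(Y)\le k\binom{k+N-1}{N-1}.$$

*Proof.* Rescale so that $\nu=\mathbf 1$ in (2.2), and put $n=N-1$. The receiver may replace $t$ by an efficient point above it, so assume that $t$ is efficient. Define $v$ by $\mathbf 1+v=\min(t,N\mathbf 1)$. Then

$$0\le v\le n\mathbf 1,\qquad t/\alpha\le\mathbf 1+v\le t.$$

The case $\lambda=0$ is trivial. Otherwise put $\mu=\mathbf 1^T\lambda\in(0,1]$, so that $\lambda^Tv\le1-\mu$. It suffices to name $i$ with probability at least $\lambda_i(1+v_i)$.

The sender draws an index $j_*$ with law $\lambda/\mu$. If $n=0$, the sender transmits $j_*$, the receiver names it, and we are done. For $n\ge1$, put

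$$\beta=n\Big/\sum_{l=0}^{n-1}\mu^{l/n}.$$

Each term of the sum is at least $\mu$, so $\beta\mu\le1$. The sender independently draws $j_1,\dots,j_n\in\{0,1,\dots,k\}$, each equal to $i\in[k]$ with probability $\beta\lambda_i$.

The receiver inspects $j_1,\dots,j_n$ in order. The value $0$ is rejected, and a value $i\in[k]$ is accepted with probability $v_i/n$. The receiver names the first accepted index, or $j_*$ if none is accepted. The probability of rejection in one round is

$$q=1-\frac{\beta\lambda^Tv}{n}\ge1-\frac{\beta(1-\mu)}n=\mu^{1/n}.$$

Hence $i$ is named with probability

$$\frac{\beta\lambda_iv_i}{n}\sum_{l=0}^{n-1}q^l+q^n\frac{\lambda_i}{\mu}\ge\lambda_iv_i+\lambda_i.$$

Only $j_*$ and the multiset $\{j_1,\dots,j_n\}$ need be transmitted, since the receiver can order the multiset uniformly at random. This gives $k\binom{k+n}{n}$ messages. □

### 3.2. Realization within a Large Factor

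For $x,y>0$ put $\psi(x,y)=x\ln(1+y/x)$ and $\psi(\infty,y)=y$. The function $\psi$ is homogeneous, increasing in both arguments, subadditive in $x$, and at most $y$. For given $k$ and $\kappa$, define

$$\Psi(\alpha)=\psi\big(\kappa/\alpha,\ k/\alpha^2\big).$$

Then

$$\Psi(\gamma)\le(\alpha/\gamma)^2\,\Psi(\alpha)\qquad\text{for }1\le\gamma\le\alpha. \tag{3.1}$$

The next scheme combines subsampling with the hashing idea of the count-min sketch [5].

**Theorem 3.3.** *Let $k\ge2$ and let $Y\subset R^k_+$ be a normal body of spread at most $\kappa\le\infty$. If $\gamma\in\{1,2,4,8,\dots\}$ and $\gamma^2\le k$, then*

$$\ln r_{81\gamma}(Y)\le39\ln k+32\Psi(\gamma).$$

*Proof.* Assume (2.4). Put $\tau_i=\max_{t\in Y}t_i$, $L_i=1/\tau_i$ and $\pi_i=\tau_i\lambda_i$. Then

$$\pi_i\le1,\qquad \pi_iL_i=\lambda_i,\qquad L_it_i\le1,\qquad \sum_i\pi_i\le\kappa,$$

where the last inequality follows from (2.2) when $\kappa<\infty$. Let $B$ be the power of two with $k\le\gamma^2B<2k$, and put $W=\gamma B$, so that $k\le\gamma W$. Call $i$ *heavy* if $L_i>W$, and *light* otherwise. We give one scheme for each kind of index.

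*Heavy indices.* The sum of $\pi_i=\lambda_i/L_i$ over heavy $i$ is at most $k/W\le\gamma$. So the sender can transmit one index in such a way that each heavy $i$ has probability at least $\pi_i/\gamma\ge\lambda_it_i/\gamma$. The receiver names that index. This uses $k$ messages.

*Light indices.* Embed $[k]$ in the field with $\gamma^2B$ elements. Compose a uniformly random polynomial of degree at most two with a fixed $\gamma$-to-one map from the field onto $[W]$. This gives a random map $h:[k]\to[W]$ with fewer than $8k^3$ possibilities. Its values at up to three distinct points are independent and uniform. Call $j$ *active* if $h(j)\le B$. This event has probability $1/\gamma$.

The sender draws $h$ and, independently, a set $U$ containing each light index $l$ independently with probability $\pi_l$. For $b\in[B]$ put

$$S_b=\sum_{l\in U,\ h(l)=b}L_l,\qquad z_b=\lceil S_b/\gamma\rceil.$$

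Let $d=\min\{B,\lfloor4+4\kappa/\gamma\rfloor\}$, with $d=B$ if $\kappa=\infty$. Call $z$ *small* if $\sum_bz_b\le12B$ and $z$ has at most $d$ nonzero entries. The sender transmits $(h,z)$ if $z$ is small, and $(h,0)$ otherwise.

For a pair $(h,z)$, put $w_j=\min\{1,\gamma z_{h(j)}t_j\}$ for active $j$, and $w_j=0$ for all other $j$. The receiver computes these weights from the message. If their sum is at most $20$, the receiver names $j$ with probability $w_j/20$. Otherwise the receiver abstains.

Fix a light $i$ with $\lambda_i>0$. Let $A$ be the event that $i$ is active and belongs to $U$, so that $\Pr(A)=\pi_i/\gamma$. In the following estimates, $w$ is computed from the sender's actual vector $z$. On $A$ we have $L_it_i\le w_i\le1$. For $j\ne i$, use $\gamma z_b\le\gamma+S_b$ and separate the contributions to $S_{h(j)}$ of $j$, of $i$, and of the remaining indices:

$$E[w_j\mid A]\le t_j\Big(1+\frac{\lambda_j}{\gamma}+\frac{L_i}{W}+\frac{k}{\gamma W}\Big)\le t_j(3+\lambda_j).$$

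Since $\mathbf 1^Tt\le1$ and $\lambda^Tt\le1$, we get $E[\sum_jw_j\mid A]\le5$. Similarly,

$$E\Big[\sum_bz_b\,\Big|\,A\Big]\le B+\frac{L_i+k/\gamma}{\gamma}\le3B,\qquad E\big[\#\{b:z_b\ne0\}\,\big|\,A\big]\le1+\frac\kappa\gamma.$$

Apply Markov's inequality to these three quantities. Given $A$, with probability at least $1/4$ the vector $z$ is small and $\sum_jw_j\le20$. Therefore $i$ is named with probability at least

$$\frac{\pi_i}{\gamma}\cdot\frac14\cdot\frac{L_it_i}{20}=\frac{\lambda_it_i}{80\gamma}.$$

*Combining the schemes.* Use the first scheme with probability $1/81$ and the second with probability $80/81$, on disjoint sets of messages. Then (2.3) holds with $\alpha=81\gamma$. The number $M$ of small vectors satisfies

$$M\le\binom Bd\binom{12B+d}{d}\le(10B/d)^{2d}\le(1+B/d)^{8d}.$$

Consequently,

$$\ln M\le8\psi(4,B)+8\psi(4\kappa/\gamma,B)\le32\ln k+32\Psi(\gamma).$$

There are at most $k+8k^3M\le k^7M$ messages in all, which proves the bound. □

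When $\alpha$ is close to $k$, the term $\ln k$ is too large and we use a simpler scheme.

**Proposition 3.4.** *If $2\sqrt k\le\alpha\le k$, every normal body $Y\subset R^k_+$ satisfies $r_\alpha(Y)\le9(k/\alpha)^2$.*

*Proof.* Assume (2.4) and put $g=\lfloor\alpha^2/(4k)\rfloor\ge\alpha^2/(8k)$. Partition $[k]$ into $\lceil k/g\rceil\le9(k/\alpha)^2$ groups of size at most $g$. The set $H=\{i:\lambda_i>\alpha/2\}$ has at most $2k/\alpha$ elements. The sender transmits the group of a uniformly random element of $H$, or any group if $H$ is empty.

With probability $1/2$, the receiver ignores the message and names $i$ with probability $t_i$. Otherwise the receiver names a uniformly random member of the group. An index $i\notin H$ is named with probability at least $t_i/2\ge\lambda_it_i/\alpha$. An index $i\in H$ is named with probability at least $1/(2g|H|)\ge1/\alpha\ge\lambda_it_i/\alpha$. □

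### 3.3. Lower Bounds

The obstruction below is modelled on the index problem of one-way communication [9]. The use of an elementary symmetric polynomial to bound a tail probability follows [13].

**Lemma 3.5.** *Let $Y\subset R^k_+$ be a normal body, let $I_1,\dots,I_n$ be disjoint $s$-element subsets of $[k]$, and let $t^1,\dots,t^n\in Y$. Let $N\ge1$ be an integer and $0<\eta\le1$. Suppose that for each $\sigma\in I_1\times\dots\times I_n$ there is $\lambda^\sigma\in Y^\circ$ with*

$$\frac1\alpha\sum_{c=1}^n\lambda^\sigma_{\sigma_c}t^c_{\sigma_c}\ge N-1+\eta.$$

*Then $N\le n$ and*

$$r_\alpha(Y)\ge\eta s^N\Big/\binom nN\ge\eta\Big(\frac{sN}{en}\Big)^N.$$

*Proof.* Each term of the sum is at most $1$, so $N\le n$. Let $E_N$ be the $N$-th elementary symmetric polynomial in $n$ variables. We claim that

$$y\in[0,1]^n,\quad\sum_cy_c\ge N-1+\eta\quad\Longrightarrow\quad E_N(y)\ge\eta. \tag{3.2}$$

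Moving two coordinates apart while keeping their sum fixed does not increase $E_N$. We may therefore assume that at most one coordinate lies strictly between $0$ and $1$. Then $N-1$ coordinates equal $1$ and another is at least $\eta$, which proves (3.2).

Take maps satisfying (2.3) with $m=r_\alpha(Y)$. For each resource $a$, define $y^a(\sigma)\in[0,1]^n$ by $y^a_c(\sigma)=x_a^{\sigma_c}(t^c)$. Summing (2.3) over $c$ gives

$$\sum_ap_a(\lambda^\sigma)\sum_cy_c^a(\sigma)\ge N-1+\eta.$$

Thus, for each $\sigma$, some $y^a(\sigma)$ satisfies the hypothesis of (3.2), and so $\sum_aE_N(y^a(\sigma))\ge\eta$.

Now choose $\sigma$ uniformly at random. For fixed $a$, the coordinates $y_c^a(\sigma)$ are independent. Each has mean at most $1/s$, because $x(t^c)\in X_m$. Taking expectations yields $m\binom nNs^{-N}\ge\eta$. The last inequality of the lemma follows from $\binom nN\le(en/N)^N$. □

**Corollary 3.6.** *Let $1\le\kappa<\infty$, let $1\le n\le k$ and $N\ge1$ be integers, and let $0<\eta\le1$. If*

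$$\frac{n\kappa}{\alpha(n+\kappa-1)}\ge N-1+\eta,$$

*then $R(k,\alpha,\kappa)\ge\eta\lfloor k/n\rfloor^N/\binom nN$.*

*Proof.* Choose disjoint sets $I_1,\dots,I_n$ of size $\lfloor k/n\rfloor$, and put

$$t^c=\mathbf 1+(\kappa-1)\mathbf 1_{I_c},\qquad Y=\big(\operatorname{conv}\{t^1,\dots,t^n\}-R^k_+\big)\cap R^k_+.$$

The efficient points of $Y$ lie in $[1,\kappa]^k$, so $Y$ has spread at most $\kappa$. The vector

$$\lambda^\sigma=\frac{\mathbf 1_{\{\sigma_1,\dots,\sigma_n\}}}{n+\kappa-1}$$

has scalar product $1$ with every $t^c$, and hence belongs to $Y^\circ$. Since $\lambda^\sigma_{\sigma_c}t^c_{\sigma_c}=\kappa/(n+\kappa-1)$, Lemma 3.5 applies. □

### 3.4. The Main Theorem

**Theorem 3.7.**

(i) *For every $k\ge1$,*
$$3^{\lfloor k/3\rfloor}\le R(k,1,\infty)\le6^k.$$

(ii) *For fixed $\alpha,\kappa\in[1,\infty)$ and $k\to\infty$,*
$$R(k,\alpha,\kappa)=\Theta\big(k^{\lceil\kappa/\alpha\rceil}\big),$$
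*with constants depending on $\alpha$ and $\kappa$.*

(iii) *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$, $1\le\alpha\le k/2$ and $1\le\kappa\le\infty$,*
$$c_1\Big(\ln\frac k\alpha+\Psi(\alpha)\Big)\le\ln R(k,\alpha,\kappa)\le c_2\Big(\ln\frac k\alpha+\Psi(\alpha)\Big).$$

*Proof.* (i) The upper bound is Theorem 3.1. For the lower bound, use Example 2.4 with the Moon–Moser construction [11]: the complement of $G$ consists of $\lfloor k/3\rfloor$ disjoint triangles and at most two isolated vertices. Then $G$ has $3^{\lfloor k/3\rfloor}$ maximal cliques.

(ii) Put $N=\lceil\kappa/\alpha\rceil$. Theorem 3.2 gives $R(k,\alpha,\kappa)=O(k^N)$. As $n\to\infty$, the quantity $n\kappa/(\alpha(n+\kappa-1))$ tends to $\kappa/\alpha>N-1$. So Corollary 3.6 applies, for all large $k$, with some $n$ and $\eta$ independent of $k$. This gives the matching lower bound.

(iii) Write $R=R(k,\alpha,\kappa)$, and note that $k/\alpha\ge2$.

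*Upper bound.* If $\alpha\ge2\sqrt k$, Proposition 3.4 gives $\ln R\le6\ln(k/\alpha)$. Assume now that $\alpha<2\sqrt k$. Then $k<4(k/\alpha)^2\le(k/\alpha)^4$, so it suffices to prove that $\ln R=O(\ln k+\Psi(\alpha))$.

If $\alpha\ge81$, choose a power of two $\gamma$ with $\alpha/162<\gamma\le\alpha/81$. Then $\gamma^2\le k$, and Theorem 3.3 and (3.1) give the bound.

If $\alpha<81$, use an exact realization. For $\kappa\ge k$, Theorem 3.1 gives $\ln R\le k\ln6\le3\psi(k,k)\le3\Psi(1)$. For $\kappa=1$, Theorem 3.2 gives $R\le k$. For $1<\kappa<k$, put $n=\lceil\kappa\rceil-1$. Theorem 3.2 with error factor $1$ gives

$$\ln R\le\ln k+n+n\ln(1+k/n)\le\ln k+3\psi(n,k)\le\ln k+3\Psi(1).$$

In each case (3.1) completes the estimate.

*Lower bound.* Corollary 3.6 with spread $1$, $n=N=1$ and $\eta=1/\alpha$ gives

$$\ln R\ge\ln(k/\alpha). \tag{3.3}$$

It remains to bound $\Psi(\alpha)$ by a constant multiple of $\ln R$. Put

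$$\kappa_0=\min\Big\{\kappa,\frac{k}{100\alpha}\Big\},\qquad u=\frac{k}{\alpha\kappa_0}\ge100,\qquad \Psi_0=\psi\Big(\frac{\kappa_0}\alpha,\frac k{\alpha^2}\Big)=\frac{\kappa_0}{\alpha}\ln(1+u).$$

Then $\Psi(\alpha)\le22\Psi_0$. This is clear if $\kappa_0=\kappa$. Otherwise it follows from $\Psi(\alpha)\le k/\alpha^2$ and $22\ln101>100$.

If $\kappa_0<4\alpha$, then $\Psi_0\le\psi(4,k/\alpha)\le4\ln(k/\alpha)$, and (3.3) suffices. If $\kappa_0\ge4\alpha$, set $n=\lfloor\kappa_0\rfloor$ and $N=\lfloor n/(2\alpha)\rfloor\ge1$. We have

$$N\ge\frac n{4\alpha}\ge\frac{\kappa_0}{8\alpha},\qquad \Big\lfloor\frac kn\Big\rfloor\ge\frac{k}{2\kappa_0},\qquad\frac{n^2}{\alpha(2n-1)}\ge N.$$

Apply Corollary 3.6 with spread $n\le\kappa$ and $\eta=1$. Since $u/(8e)\ge(1+u)^{1/4}$ for $u\ge100$,

$$\ln R\ge N\ln\frac{\lfloor k/n\rfloor N}{en}\ge N\ln\frac u{8e}\ge\frac{\Psi_0}{32}.\qquad\square$$

Part (i) shows that the growth of $R(k,1,\infty)$ is exponential. We have not determined its exact rate.

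## 4. Applications

### 4.1. Concave Utilities Bounded Below

We return to the setting of Billera and Bixby [2], where homogeneity is not required. For $\delta\ge0$, let $\Gamma(k,\delta)$ be the least integer with the following property. For every nonempty compact convex $C\subset[0,1]^k$, there are $m\le\Gamma(k,\delta)$ and continuous concave increasing functions $u_i:[0,1]^m\to[-\delta,\infty)$ such that

$$C-R^k_+=\{v\in R^k:\ \exists x\in X_m,\ v_i\le u_i(x^i)\ \ \forall i\}. \tag{4.1}$$

The next theorem shows that a polynomial bound is possible only because utilities may be negative, and that its degree is determined by how negative they may be.

**Theorem 4.1.** *For fixed $\delta>0$ and $k\to\infty$,*
$$\Gamma(k,\delta)=\Theta\big(k^{1+\lceil1/\delta\rceil}\big).$$
*For $\delta=0$ we have $3^{\lfloor k/3\rfloor}-k\le\Gamma(k,0)\le6^k$.*

*Proof.* Put $\kappa=1+1/\delta$, with $\kappa=\infty$ if $\delta=0$.

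For the upper bounds, let $Y=(C+\delta\mathbf 1-R^k_+)\cap R^k_+$. If $\delta>0$, this is a normal body of spread at most $\kappa$. An exact realization $Y=Y(f)$ gives (4.1) with $u_i=f_i-\delta$, so Theorem 3.2 applies. If $\delta=0$, set $u_i=0$ for each coordinate that vanishes on $C$, and apply Theorem 3.1 to the remaining coordinates.

For the lower bounds, let $Y$ be a normal body of spread at most $\kappa$. Rescale it so that its efficient points lie in $[\delta,1+\delta]^k$, using (2.2) when $\delta>0$. Put $C=\{t\in Y:t\ge\delta\mathbf 1\}-\delta\mathbf 1$, and take a representation (4.1). The functions

$$g_i(y)=u_i(\min(y,\mathbf 1))+\delta$$

are bounded, nonnegative, continuous, concave and increasing on $R^m_+$.

Following McKenzie's device [10], add one private resource for each criterion. For $(y,z)\in R^m_+\times R^k_+$, define $f_i(y,z)=z_ig_i(y/z_i)$ if $z_i>0$, and $f_i(y,z)=0$ otherwise. These functions are continuous, concave, homogeneous and nonnegative. They are therefore superadditive, and hence increasing. Nothing is lost by giving the $i$-th new resource entirely to criterion $i$, so $Y(f)=Y$. In particular, no $f_i$ is identically zero. Thus

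$$R(k,1,\kappa)\le\Gamma(k,\delta)+k.$$

The lower bounds now follow from Theorem 3.7 (i) and (ii), since $\lceil\kappa\rceil=1+\lceil1/\delta\rceil\ge2$ when $\delta>0$. □

### 4.2. Nested CES Frontiers

Superpolynomial growth already occurs for frontiers with constant elasticities. Let $k=ns$, partition $[k]$ into blocks $I_1,\dots,I_n$ of size $s$, and fix $q_1,q_2\in(1,\infty)$, with Hölder conjugates $q_1',q_2'$. Define

$$Y_{n,s}=\Big\{t\ge0:\ \sum_{c=1}^n\Big(\sum_{j\in I_c}t_j^{q_2}\Big)^{q_1/q_2}\le1\Big\}.$$

By Hölder duality, $Y_{n,s}^\circ$ is the set of the same form with exponents $q_1',q_2'$.

**Theorem 4.2.** *If $q_2\le q_1$, then $r_1(Y_{n,s})\le k$ for all $n$ and $s$. If $q_2>q_1$, then for each $\alpha\ge1$ there are a constant $c_0>0$ and block sizes $s=s(n)$ such that, for all large $n$,*

$$\ln r_\alpha(Y_{n,s})\ge c_0\,k^{(q_1'-q_2')/(q_1'+q_2')}.$$

*Proof.* Suppose that $q_2\le q_1$. There are probability vectors $(\xi_c)_c$ and $(\xi_{j|c})_{j\in I_c}$ depending only on $\lambda$, and $(\zeta_c)_c$ and $(\zeta_{j|c})_{j\in I_c}$ depending only on $t$, such that

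$$\lambda_j\le\xi_c^{1/q_1'}\xi_{j|c}^{1/q_2'},\qquad t_j\le\zeta_c^{1/q_1}\zeta_{j|c}^{1/q_2}\qquad(j\in I_c).$$

The weighted arithmetic–geometric mean inequality gives

$$\lambda_jt_j\le\frac1{q_2'}\,\xi_c\xi_{j|c}+\Big(\frac1{q_2}-\frac1{q_1}\Big)\xi_c\zeta_{j|c}+\frac1{q_1}\,\zeta_c\zeta_{j|c}. \tag{4.2}$$

The sender transmits an index drawn with law $\xi_c\xi_{j|c}$. With probabilities equal to the three coefficients in (4.2), the receiver respectively keeps this index, redraws it within its block with law $\zeta_{j|c}$, or draws a new index with law $\zeta_c\zeta_{j|c}$. This scheme has $k$ messages and satisfies (2.3) with $\alpha=1$.

Suppose that $q_2>q_1$, so that $\omega=q_2'/q_1'<1$. Take $s=\lceil(12\alpha)^{q_2'}n^\omega\rceil$ and

$$t^c=s^{-1/q_2}\mathbf 1_{I_c}\in Y_{n,s},\qquad\lambda^\sigma=n^{-1/q_1'}\mathbf 1_{\{\sigma_1,\dots,\sigma_n\}}\in Y_{n,s}^\circ.$$

Then $\alpha^{-1}\sum_c\lambda^\sigma_{\sigma_c}t^c_{\sigma_c}\ge12n/s$. For large $n$, Lemma 3.5 applies with $\eta=1$ and $N=\lfloor12n/s\rfloor\ge6n/s$, and gives $r_\alpha(Y_{n,s})\ge(6/e)^N\ge2^N$. Since $N=\Theta(n^{1-\omega})$ and $k=\Theta(n^{1+\omega})$, the assertion follows. □

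## References

[1] A. Barvinok, *Thrifty approximations of convex bodies by polytopes,* Int. Math. Res. Not., **2014**(16) (2014), 4341-4356.

[2] L.J. Billera and R.E. Bixby, *A characterization of Pareto surfaces,* Proc. Amer. Math. Soc., **41** (1973), 261-267.

[3] L.J. Billera and R.J. Weber, *Dense families of low-complexity attainable sets of markets,* Technical Report 346, School of Operations Research and Industrial Engineering, Cornell University, 1977.

[4] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, *Ratio covers of convex sets and optimal mixture density estimation,* arXiv:2602.16142, 2026.

[5] G. Cormode and S. Muthukrishnan, *An improved data stream summary: the count-min sketch and its applications,* J. Algorithms, **55** (2005), 58-75.

[6] I. Csiszár, J. Körner, L. Lovász, K. Marton and G. Simonyi, *Entropy splitting for antiblocking corners and perfect graphs,* Combinatorica, **10** (1990), 27-40.

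[7] Y. Faenza, S. Fiorini, R. Grappe and H.R. Tiwary, *Extended formulations, nonnegative factorizations, and randomized communication protocols,* Math. Program., **153** (2015), 75-94.

[8] E. Kalai and M. Smorodinsky, *On a game theoretic notion of complexity for compact convex sets,* Proc. Amer. Math. Soc., **49** (1975), 416-420.

[9] I. Kremer, N. Nisan and D. Ron, *On randomized one-round communication complexity,* Comput. Complexity, **8** (1999), 21-49.

[10] L.W. McKenzie, *On the existence of general equilibrium for a competitive market,* Econometrica, **27** (1959), 54-71.

[11] J.W. Moon and L. Moser, *On cliques in graphs,* Israel J. Math., **3** (1965), 23-28.

[12] R.T. Rockafellar, *Convex Analysis,* Princeton University Press, 1970.

[13] J.P. Schmidt, A. Siegel and A. Srinivasan, *Chernoff–Hoeffding bounds for applications with limited independence,* SIAM J. Discrete Math., **8** (1995), 223-250.

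[14] P.T. Thach, *Dual preference in Leontief production problem and its extension,* Vietnam J. Math., **32** (2004), 209-218.

[15] P.T. Thach and T.V. Thang, *Conjugate duality for vector-maximization problems,* J. Math. Anal. Appl., **376**(1) (2011), 94-102.

[16] P.T. Thach and T.V. Thang, *Problems with resource allocation constraints and optimization over the efficient set,* J. Global Optim., **58** (2014), 481-495.

[17] T.V. Thang and N.D. Truong, *Conjugate duality for concave maximization problems and applications,* Nonlinear Funct. Anal. Appl., **25**(1) (2020), 161-174.

[18] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs,* J. Comput. System Sci., **43** (1991), 441-466.
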